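# The Smallest Exception Probability in Randomized Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized subspace iteration estimates the 2-norm of a matrix within a factor $K>1$, except with a small probability. Gu suggested that this exception is inherent in the problem. We determine how small it can be for algorithms that access a real $m\times n$ matrix, $m\ge n$, only through $t<n$ adaptively chosen exact products with the matrix or its transpose. Up to a factor $O(t^9)$, the answer is $\min\{1,\sqrt n/T_t(K)\}$, where $T_t$ is the Chebyshev polynomial. We also prove the explicit lower bound $\frac12(1-t/n)^2\rho^{-t}$, where $\rho=K+\sqrt{K^2-1}$. For fixed $K$ and an exception probability $\Delta$ below an absolute constant, the optimal number of products is therefore $\min\{n,\log(\sqrt n/\Delta)/\log\rho\}$, up to an additive $O(\log\log(n/\Delta))$. For fixed $K$ and $k$, the same rate $\rho$ governs the approximation of the $k$ leading singular values by projection when $\log n\ll\log(1/\Delta)\ll n$.

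**key words:** norm estimation, randomized algorithms, exception probability, lower bounds, Chebyshev polynomials.

## 1. Introduction

Randomized estimators of norms and singular values are used as stopping criteria and as condition estimators. In these roles a rough answer is acceptable, but a badly wrong answer must be very rare. This paper studies how much reliability a given number of matrix-vector products can buy.

Let $A$ be a real $m\times n$ matrix with $m\ge n\ge2$ and singular values $\sigma_1\ge\dots\ge\sigma_n$. An *algorithm with $t$ products* may request $t$ vectors of the form $Ax$ or $A^Ty$. Each request may depend measurably on the earlier answers and on random choices. Arithmetic is exact, and all other computation is free. For $K>1$, let $\Delta^*(n,t,K)$ be the infimum of all $\Delta$ for which some such algorithm returns a number $\gamma$ with

$$\|A\|_2/K\le\gamma\le\|A\|_2 \tag{1.1}$$

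with probability at least $1-\Delta$ for every $A$. Our bounds do not depend on $m$. Throughout,

$$\rho=K+\sqrt{K^2-1},\qquad T_t(K)=\tfrac12(\rho^t+\rho^{-t}).$$

Randomized subspace iteration draws an $n\times\ell$ Gaussian matrix $\Omega$, finds an orthonormal basis $Q$ of $(AA^T)^qA\Omega$, and forms $Q^TA$. It uses $t=(2q+2)\ell$ products. For the leading singular value, Gu's large deviation bound reads as follows.

**Theorem 1.1** (Gu [9, Theorem 5.8]). *For $0\le p<\ell$, with exception probability at most $\Delta$,*

$$\|Q^TA\|_2\ge\frac{\sigma_1}{\sqrt{1+\mathcal C_\Delta^2(\sigma_{\ell-p+1}/\sigma_1)^{4q+2}}},$$

*where* $\mathcal C_\Delta=\frac{e\sqrt\ell}{p+1}\left(\frac2\Delta\right)^{1/(p+1)}\left(\sqrt{n-\ell+p}+\sqrt\ell+\sqrt{2\log(2/\Delta)}\right)$.

**Remark 1.1.** Suppose that $\sigma_2=\dots=\sigma_{\ell+1}=\sigma_1/K$. Since $\mathcal C_\Delta\ge\Delta^{-1/\ell}$, Theorem 1.1 yields (1.1) only for $\Delta\ge K^{-t}$, however $t$ is split between $q$ and $\ell$.

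Gu suggests in [9, Section 5.3] that some exception probability is unavoidable for any cheap estimator. He also notes that a small $\Delta$ calls for costly oversampling, and proposes a two-stage start as a remedy [9, Algorithm 8.1]. Our main result limits what this or any other device can achieve.

**Theorem 1.2.** *There is an absolute constant $c>0$ such that, for all $K>1$ and $1\le t<n$,*

$$c\,\min\left\{1,\frac{\sqrt n}{t^9\,T_t(K)}\right\}\le\Delta^*(n,t,K)\le\frac{\sqrt n}{T_t(K)}. \tag{1.2}$$

*In addition,*

$$\Delta^*(n,t,K)\ge\frac12\left(1-\frac tn\right)^2\rho^{-t}. \tag{1.3}$$

*Both lower bounds hold even if $A$ is known to be symmetric.*

**Remark 1.2.** With $n$ products one can read all of $A$. So let $\Delta<c$ and $\tau=\log(\sqrt n/\Delta)/\log\rho$. Taking logarithms in (1.2) shows that the least number of products achieving exception probability $\Delta$ is

$$\min\{n,\tau\}+O\!\left(1+\frac{\log(2+\tau)}{\log\rho}\right).$$

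The upper bound in (1.2) is essentially the analysis of the Lanczos method by Kuczyński and Woźniakowski [11]. Our contribution is the pair of lower bounds.

Lower bounds for adaptive randomized algorithms have been studied mainly at constant exception probability. Simchowitz, El Alaoui and Recht proved a bound of order $\log n/\log K$ for detecting a planted eigenvalue [13], and one of order $k\log n/\sqrt{\mathrm{gap}}$ for finding $k$ eigenvectors in sufficiently high dimension [14]. Braverman, Hazan, Simchowitz and Woodworth [3] showed that high accuracy requires order $n$ products. Chewi et al. [5] reduced adaptive algorithms to block Krylov methods, at the price of roughly squaring the number of products. Later bounds for low-rank approximation, linear systems and related problems appear in [2, 4, 8, 15]. The dependence on $\Delta$ was studied for trace estimation in [10]. To our knowledge, neither the optimal rate of decay of $\Delta$ in norm estimation nor the joint dependence on $n$ and $\Delta$ in Remark 1.2 was known.

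Our results lead to the following conclusions.

- The rate $K^{-t}$ in Remark 1.1 can be improved to $\rho^{-t}$ and no further. Since $\rho<2K$, the gain is less than a factor of two per product.
- For norm estimation, no form of oversampling, restarting or adaptivity improves on the worst-case exception probability of single-vector bidiagonalization by more than a factor $O(t^9)$.
- For fixed rank and fixed $K$, block bidiagonalization with oversampling has the optimal leading constant when either $\log n\ll\log(1/\Delta)\ll n$ or $\log(1/\Delta)\ll\log n$.

Section 2 proves the upper bounds, and Section 3 collects tools. Sections 4 and 5 prove (1.3) and (1.2), respectively. Sections 6 and 7 treat rank-revealing approximations and condition estimation, and Section 8 lists what remains open.

## 2. Algorithms

The upper bounds use block Golub–Kahan bidiagonalization, stated here without its stabilizing recurrences.

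**Algorithm 2.1. Randomized Bidiagonalization**

**Input:** $A$ and integers $q\ge1$, $\ell\ge k\ge1$.
**Output:** estimates $\gamma_1,\dots,\gamma_k$ and an $m\times k$ matrix $Q$ with orthonormal columns.

1. Draw an $n\times\ell$ standard Gaussian matrix $\Omega$.
2. Multiply alternately by $A$ and $A^T$, $q$ times in all, to obtain $\Omega,A\Omega,A^TA\Omega,\dots$.
3. Let $X$ and $Y$ be orthonormal bases for the even and the odd iterates.
4. Return $\gamma_j=\sigma_j(Y^TAX)$, and let $Q$ consist of the $k$ leading left singular vectors of $YY^TAXX^T$.

The algorithm uses $q\ell$ products, because Step 2 already determines $AX$ or $A^TY$. By interlacing, $\gamma_j\le\sigma_j(Q^TA)\le\sigma_j$.

**Theorem 2.1.** *Let $p=\ell-k$. The probability that $\gamma_j<\sigma_j/K$ for some $j\le k$ is at most $\sqrt n/T_q(K)$ if $k=\ell=1$, and at most $2\left(ek\sqrt n/T_q(K)\right)^{p+1}$ if $k\ge2$.*

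**Proof of Theorem 2.1:** Let $J=\begin{pmatrix}0&A^T\\A&0\end{pmatrix}$, and let $\widetilde J$ be its compression to $\operatorname{range}(X)\oplus\operatorname{range}(Y)$. Suppose that $\gamma_j<s:=\sigma_j/K$.

On a subspace of vectors $u\in\mathbb R^\ell$ of codimension at most $j-1$, the vector $x=(\Omega u,0)$ is orthogonal to all eigenvectors of $\widetilde J$ with eigenvalues outside $[-s,s]$. Let $V_j$ hold the $j$ leading right singular vectors of $A$. For such $u$,

$$T_q(K)\|V_j^T\Omega u\|\le\|T_q(J/s)x\|=\|T_q(\widetilde J/s)x\|\le\|\Omega u\|.$$

If $k=\ell=1$, this says that one coordinate of a uniformly random unit vector has modulus at most $1/T_q(K)$. That event has probability at most $\sqrt n/T_q(K)$.

In general, the minimax principle gives

$$\sigma_k(V_k^T\Omega)\le\sigma_j(V_j^T\Omega)\le\|\Omega\|_F/T_q(K).$$

The inequality between the outer terms is invariant under scaling of $\Omega$. It is therefore independent of the event $\|\Omega\|_F\le\sqrt{n\ell}$, which has probability at least $1/2$. For $k\ge2$, [9, Lemma 5.2] states that

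$$\mathbb P\{\sigma_k(V_k^T\Omega)\le y\}\le\left(e\sqrt\ell\,y/(p+1)\right)^{p+1}.$$

Take $y=\sqrt{n\ell}/T_q(K)$ and use $\ell\le k(p+1)$. **Q.E.D.**

## 3. Setup

We prove the lower bounds for a testing problem. Let $\mathcal A_0$ be the set of symmetric $n\times n$ matrices with spectrum in $(-1,1)$. Let $\mathcal A_1(K)$ consist of those with one eigenvalue above $K$ and all others in $(-1,1)$. A *test with error $\Delta$* names the correct class with probability at least $1-\Delta$ on every matrix in either class.

An estimator for (1.1) gives a test: answer $\mathcal A_0$ when $\gamma<1$. If $m>n$, append zero rows to the input.

The first lemma handles adaptivity. Suppose a deterministic procedure makes a bounded number of adaptively chosen linear measurements of a point in a Euclidean space. The points that produce a given list of answers form an affine subspace, which we call a *fiber*.

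**Lemma 3.1.** *There is a measure $\nu$ on the fibers such that, for every measurable $\phi\ge0$,*

$$\int\phi=\int\left(\int_F\phi\right)d\nu(F),$$

*where the inner integral uses Euclidean volume on $F$.*

**Proof of Lemma 3.1:** Discard each measurement that is a linear combination of earlier ones, and orthonormalize the others. The fibers do not change. Each remaining measurement cuts the current fiber into parallel hyperplanes indexed by signed distance. Apply Fubini's theorem at each step. **Q.E.D.**

The second lemma describes the completions of a partly known symmetric matrix. It goes back to Krein [12]; see also [6].

**Lemma 3.2.** *Let $A=\begin{pmatrix}H&B^T\\B&C\end{pmatrix}$ be symmetric with $-I\prec H\prec I$, and put*

$$C_-=-I+B(I+H)^{-1}B^T,\qquad C_+=I-B(I-H)^{-1}B^T.$$

*Then $I+A$ is congruent to $\operatorname{diag}(I,C-C_-)$, and $I-A$ is congruent to $\operatorname{diag}(I,C_+-C)$. Moreover, $C_+-C_-\preceq2I$. If $H^2+B^TB\prec I$, then some choice of $C$ gives $\|A\|_2<1$.*

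**Proof of Lemma 3.2:** The congruences follow by taking Schur complements. We have $C_+-C_-=2(I-B(I-H^2)^{-1}B^T)$. This matrix is positive definite if $H^2+B^TB\prec I$, and then $C=(C_++C_-)/2$ works. **Q.E.D.**

Finally, let $P_r$ be the Legendre polynomial, so that $P_r'(1)=r(r+1)/2$. Its derivative is a multiple of the Jacobi polynomial $P^{(1,1)}_{r-1}$. We need one case of Aomoto's formula.

**Theorem 3.3** (Aomoto [1]). *As a polynomial in $s$, the integral*

$$\int_{[-1,1]^{r-1}}\prod_i(s-\zeta_i)\prod_{i<j}|\zeta_i-\zeta_j|\,d\zeta$$

*is a constant multiple of $P_r'(s)$.*

## 4. An Explicit Lower Bound

In [3], the unexplored part of a Wishart matrix is shown to be Wishart again after a change of variables. We use the analogous property of the uniform distribution on $\mathcal A_0$. It lets us compare two input distributions on every fiber, which is what exponentially small probabilities require.

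**Theorem 4.1.** *Every test with $t<n$ products has error*

$$\Delta\ge\frac{P'_{n-t}(K)}{P'_n(K)+P'_{n-t}(K)}\ge\frac12\left(1-\frac tn\right)^2\rho^{-t}.$$

**Remark 4.1.** The theorem needs no assumption that $n$ is large. It applies even when a single column of $A$ remains unexplored.

**Proof of Theorem 4.1:** Fix $K'>K$. Let $\mathcal S_r$ be the set of symmetric $r\times r$ matrices with spectrum in $(-1,1)$. Let $\mathcal S_r'$ consist of those with one eigenvalue in $(K,K']$ and the rest in $(-1,1)$. Put $v_r=\operatorname{vol}\mathcal S'_r/\operatorname{vol}\mathcal S_r$.

We first compute $v_r$. By Weyl's integration formula, Lebesgue measure on symmetric matrices corresponds to Haar eigenvectors and eigenvalue density proportional to $\prod_{i<j}|\zeta_i-\zeta_j|$. Hence $v_r=\int_K^{K'}g_r(s)\,ds$, where $g_r$ is a multiple of the integral in Theorem 3.3.

In this normalization, $g_r(1)$ is the density at $1$ of the largest eigenvalue of a uniform element of $\mathcal S_r$. By scaling, that eigenvalue has distribution function $((1+s)/2)^{r(r+1)/2}$. Thus $g_r(1)=r(r+1)/4$, so $g_r=P_r'/2$ and

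$$v_r=\tfrac12\left(P_r(K')-P_r(K)\right). \tag{4.1}$$

Now fix the random choices of the test. We may assume that its $t$ queries are linearly independent. Put $r=n-t$. In a suitable orthonormal basis, a fiber $F$ consists of the matrices in Lemma 3.2 with $H$ and $B$ fixed and the $r\times r$ block $C$ free. We claim that

$$\operatorname{vol}_F(F\cap\mathcal S'_n)\ge v_r\operatorname{vol}_F(F\cap\mathcal S_n). \tag{4.2}$$

We may assume that $F\cap\mathcal S_n$ is nonempty. Then $-I\prec H\prec I$ and $C_-\prec C_+$. Substitute

$$C=\tfrac12(C_++C_-)+RZR,\qquad R=\left(\tfrac12(C_+-C_-)\right)^{1/2},\qquad\|R\|_2\le1.$$

This substitution has a constant Jacobian. By Lemma 3.2, $A\in\mathcal S_n$ if and only if $Z\in\mathcal S_r$.

Fix the eigenvectors of $Z$ and $r-1$ eigenvalues $\zeta_i\in(-1,1)$. Let the remaining eigenvalue $s\ge1$, with unit eigenvector $u$, vary. By Lemma 3.2, $n-1$ eigenvalues of $A$ stay in $(-1,1)$, and its largest eigenvalue $\lambda(s)$ satisfies $\lambda(1)=1$.

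The derivative $dA/ds=\operatorname{diag}(0,Ruu^TR)$ is nonzero and positive semidefinite, with norm at most one. So $\lambda(s)$ is nondecreasing, unbounded and 1-Lipschitz. Consequently, $\{s:K<\lambda(s)\le K'\}$ is an interval of length at least $K'-K$ that lies to the right of $K$.

The factor $\prod_i(s-\zeta_i)$ in Weyl's formula is nondecreasing for $s\ge1$. Its integral over this interval is therefore at least its integral over $(K,K']$. Integrating over the $\zeta_i$ and the eigenvectors proves (4.2).

Let $\mathbb P_0$ and $\mathbb P_1$ be uniform on $\mathcal S_n$ and $\mathcal S_n'$. The event $E$ that the test answers $\mathcal A_0$ is a union of fibers. Lemma 3.1 and (4.2) give

$$\mathbb P_1(E)\ge(v_r/v_n)\,\mathbb P_0(E).$$

Averaging over the random choices yields $\Delta\ge(v_r/v_n)(1-\Delta)$. Letting $K'\downarrow K$ in (4.1) proves the first inequality of the theorem.

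For the second, Laplace's integral for ultraspherical polynomials [7, §18.10] reads

$$\frac{P_r'(K)}{P_r'(1)}=\frac2\pi\int_0^\pi\left(K+\sqrt{K^2-1}\cos\varphi\right)^{r-1}\sin^2\varphi\,d\varphi.$$

The expression in parentheses lies in $(0,\rho]$. Hence

$$\frac{P_r'(K)}{P_n'(K)}\ge\frac{r(r+1)}{n(n+1)}\rho^{-t}\ge\left(\frac rn\right)^2\rho^{-t}.$$

The function $y/(1+y)$ is increasing and is at least $y/2$ on $[0,1]$, which finishes the proof. **Q.E.D.**

## 5. The Dimension Factor

The factor $\sqrt n$ needs a different input distribution, for the following informal reason. With $t$ products one can evaluate $\omega^TT_{2t}(A)\omega$ for a Gaussian vector $\omega$. Eigenvalues in $(-1,1)$ make this number fluctuate by about $\sqrt n$, while an eigenvalue at $K$ shifts it by about $T_t(K)^2$. If the eigenvalues in $(-1,1)$ were known, the test would already succeed when $T_t(K)\approx n^{1/4}$. We therefore make their multiplicities random.

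Put $N=2t+1$. Let $z_1,\dots,z_N$ be the zeros of $T_N$, so that $z_j^2\le1-N^{-2}$. Their Lagrange polynomials are

$$L_j(z)=\frac1N\Big(1+2\sum_{i=1}^{2t}T_i(z_j)T_i(z)\Big).$$

Fix $\lambda>K$ and write $T=T_t(\lambda)$. Then

$$|L_j|\le2\ \text{ on }[-1,1],\qquad|L_j(\lambda)|\le2T_{2t}(\lambda)\le4T^2,\qquad\sum_jL_j=1. \tag{5.1}$$

### 5.1. Reduction to Polynomials

Let $\Lambda$ be a diagonal $n\times n$ matrix and $\Omega$ an $n\times t$ standard Gaussian matrix. For a polynomial $f(z)=\sum_iz^ic_i$ with coefficients in $\mathbb R^t$, put $\widehat f=\sum_i\Lambda^i\Omega c_i$. Then

$$\widehat f^{\,T}\widehat g=\sum_y f(y)^TG_y\,g(y). \tag{5.2}$$

Here $y$ runs over the distinct eigenvalues of $\Lambda$. The $G_y$ are independent $t\times t$ Wishart matrices whose degrees of freedom are the multiplicities.

A *polynomial procedure* starts from the space $W_0=\mathbb R^t$ of constant polynomials. At step $i=1,\dots,t$, it chooses $f_i\in W_{i-1}$ and sets

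$$W_i=W_{i-1}+\operatorname{span}\{zf_i\}. \tag{5.3}$$

At each stage it sees only the form (5.2) restricted to the current space.

The next lemma is a variant of the simulation argument in [5]. It keeps the number of multiplications by $z$ equal to $t$.

**Lemma 5.1.** *Let $A=O\Lambda O^T$ with $O$ Haar orthogonal. The run of any algorithm with $t$ products can be simulated, in distribution, by a randomized polynomial procedure that does not depend on $\Lambda$. In this simulation, the queries $x_i$ satisfy $O^Tx_i=\widehat f_i$.*

**Proof of Lemma 5.1:** We generate $O$ only as it is needed. Before step $i$, let $\mathcal U$ be the span of the previous queries and answers. Inductively, each vector of $\mathcal U$ has image $\widehat f$ under $O^T$, for a known $f\in W_{i-1}$ involving only the first $i-1$ columns of $\Omega$. Conditionally on this partial isometry, $O^T$ is a uniformly random isometry from $\mathcal U^\perp$ to $(O^T\mathcal U)^\perp$.

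The component of $x_i$ in $\mathcal U^\perp$ must thus be mapped to a uniformly oriented vector of the same length. We take the rescaled projection of column $i$ of $\Omega$ onto $(O^T\mathcal U)^\perp$. This defines $f_i\in W_{i-1}$. Add $x_i$ to $\mathcal U$.

Now $O^TAx_i=\widehat{zf_i}$. The component of this vector in $O^T\mathcal U$ has a known preimage. The preimage of the remaining component is a uniformly oriented vector in $\mathcal U^\perp$ of the same length, which the procedure draws itself. This produces $Ax_i$. All the required coefficients and lengths are determined by the inner products that the procedure sees. **Q.E.D.**

### 5.2. Deterministic Analysis

Let $W=W_t$ be any space built by (5.3). Its elements have degree at most $t$. We equip it with the inner product

$$\langle f,g\rangle_0=\frac1N\sum_jf(z_j)^Tg(z_j).$$

Let $\mu_1\ge\dots\ge\mu_t>0$ be the singular values of the map $W\to\mathbb R^t$ given by $f\mapsto f(\lambda)/\sqrt N$. They measure how strongly the procedure can amplify an eigenvalue at $\lambda$ in each starting direction.

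**Lemma 5.2.** *For every $r\le t$, we have $\mu_1\cdots\mu_r\le T$.*

**Remark 5.1.** The amplification available to one Krylov sequence of length $t$ must be shared among all starting directions, however the queries mix them.

**Proof of Lemma 5.2:** Fix $e_1,\dots,e_r\in\mathbb R^t$. We claim that $\det(e_a^Tg_b(z))_{a,b\le r}$ has degree at most $i$ whenever all $g_b$ lie in $W_i$. This is clear for $i=0$. For $i>0$, write each $g_b$ as an element of $W_{i-1}$ plus a multiple of $zf_i$, and expand by multilinearity. Terms containing $zf_i$ twice vanish. Every other term is a determinant for $W_{i-1}$, possibly multiplied by $z$. This proves the claim.

If $g=\sum_{i\le t}c_iT_i$, discrete orthogonality gives $\|g\|_0^2=\|c_0\|^2+\frac12\sum_{i\ge1}\|c_i\|^2$. By Cauchy–Schwarz, $\|g(z)\|\le\sqrt N\|g\|_0$ on $[-1,1]$.

Take the $e_a$ and $g_b$ to be the leading left and right singular vectors. By Hadamard's inequality, the polynomial $\det(e_a^Tg_b(z)/\sqrt N)$ is bounded by one on $[-1,1]$. It has degree at most $t$ and equals $\mu_1\cdots\mu_r$ at $\lambda$. The extremal property of $T_t$ completes the proof. **Q.E.D.**

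We next show that a contribution from $\lambda$ which is small on $W$ can be reproduced by small contributions from the nodes.

**Lemma 5.3.** *Let $S$ be symmetric, and suppose that $|f(\lambda)^TSf(\lambda)|\le\beta\|f\|_0^2$ on $W$, where $\beta>0$. Then there are symmetric matrices $E_j$ with $\|E_j\|_2\le6N^2\beta$ such that*

$$f(\lambda)^TSg(\lambda)=\sum_jf(z_j)^TE_j\,g(z_j)\qquad(f,g\in W).$$

**Proof of Lemma 5.3:** By scaling, assume that $\beta=1/(2N^2)$. Then

$$\langle f,g\rangle_1=\langle f,g\rangle_0+f(\lambda)^TSg(\lambda)$$

is an inner product on $W$. Multiplication by $z$ maps $V=\operatorname{span}\{f_1,\dots,f_t\}$ into $W$ and is symmetric for this inner product. For nonzero $f\in V$,

$$\|zf\|_1^2\le(1+\beta)(1-2\beta)\|f\|_0^2<(1-\beta)\|f\|_0^2\le\|f\|_1^2.$$

By Lemma 3.2, this map extends to a self-adjoint contraction $Z$ on $W$. Induction on (5.3) shows that every $f=\sum_iz^ic_i$ in $W$ equals $\sum_iZ^ic_i$.

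Let $\phi_a$ be orthonormal eigenvectors of $Z$, with eigenvalues $y_a\in[-1,1]$. Define $u_a\in\mathbb R^t$ by $u_a^Tc=\langle\phi_a,c\rangle_1$ for constant polynomials $c$. Then $\langle\phi_a,f\rangle_1=u_a^Tf(y_a)$, and so

$$\langle f,g\rangle_1=\sum_af(y_a)^Tu_au_a^Tg(y_a),\qquad\sum_au_au_a^T\preceq(1+\beta)I.$$

Each summand is the value at $y_a$ of a polynomial of degree at most $N-1$. Interpolation at the nodes shows that

$$E_j=\sum_aL_j(y_a)u_au_a^T-I/N$$

gives the required identity. By (5.1), $\|E_j\|_2\le2(1+\beta)+1/N\le3=6N^2\beta$. **Q.E.D.**

### 5.3. Statistical Analysis

Set

$$D=\left\lfloor\frac n{4N}\right\rfloor,\qquad h^2=\frac{\sqrt D}{6N^8},\qquad\eta=\min\{1,h^2/T\}.$$

In the next two lemmas we assume that $D\ge3000N^{16}$, which gives $h\ge3$.

A simple eigenvalue at $\lambda$ contributes $\xi\xi^T$ to (5.2), with $\xi$ standard Gaussian in $\mathbb R^t$. We show that, with probability of order $\eta$, this contribution looks on $W$ like a change of multiplicities plus a small perturbation.

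**Lemma 5.4.** *Fix $W$. With probability at least $\eta/18$ over $\xi$, there are numbers $\alpha_j$ and symmetric matrices $E_j$ satisfying*

$$|\alpha_j|\le D/N^4,\qquad0\le\sum_j\alpha_j\le1,\qquad\|E_j\|_2\le\sqrt D/N^3, \tag{5.4}$$

*such that*

$$f(\lambda)^T\xi\xi^Tg(\lambda)=\sum_jf(z_j)^T(\alpha_jI+E_j)\,g(z_j)\qquad(f,g\in W). \tag{5.5}$$

**Proof of Lemma 5.4:** Use the left singular vectors of the map in Lemma 5.2 as coordinates for $\xi$. We first find $s\in[0,\eta^2]$ such that

$$\mu_i\mu_j\,|\xi_i\xi_j-s\delta_{ij}|\le h^2N\qquad\text{for all }i,j. \tag{5.6}$$

We use two elementary facts. First, $\mathbb P\{|\xi_i|\le y\}\ge y/3$ for $0\le y\le1$. Second, any given set of coordinates has sum of squares at most $N$ with probability at least $1/2$.

Suppose that exactly $r\ge2$ of the $\mu_i$ exceed $h$. Require $|\xi_i|\le h/\mu_i$ for $i\le r$ and $\sum_{i>r}\xi_i^2\le N$. Then (5.6) holds with $s=0$. By Lemma 5.2, this event has probability at least

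$$\frac{(h/3)^r}{2\mu_1\cdots\mu_r}\ge\frac{h^2}{18T}\ge\frac\eta{18}.$$

Otherwise, $\mu_i\le h$ for all $i\ge2$. Require $|\xi_1|\le\eta$ and $\sum_{i>1}\xi_i^2\le N$, which has probability at least $\eta/6$. Take $s=\xi_1^2$. The $(1,1)$ expression in (5.6) vanishes. For $j\ge2$, the $(1,j)$ expression is at most $\mu_1\mu_2\eta\sqrt N\le h^2\sqrt N$, by Lemma 5.2. The remaining expressions are at most $h^2N$.

In either case, (5.6) shows that $S=\xi\xi^T-sI$ satisfies the hypothesis of Lemma 5.3 with $\beta=N^3h^2$. That lemma supplies matrices with $\|E_j\|_2\le6N^5h^2=\sqrt D/N^3$. Put $\alpha_j=sL_j(\lambda)$. Interpolation gives (5.5). Finally, (5.1) gives $\sum_j\alpha_j=s$ and $|\alpha_j|\le4\eta^2T^2\le4h^4\le D/N^4$. **Q.E.D.**

We now define the two input distributions. Draw $d_1,\dots,d_{N-1}$ independently and uniformly from $\{D+1,\dots,2D\}$, and give the eigenvalue $z_j$ multiplicity $d_j$.

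- Under $\mathbb P_0$, choose $d_N$ so that $\sum_jd_j=n$.
- Under $\mathbb P_1$, choose $d_N$ so that $\sum_jd_j=n-1$, and add a simple eigenvalue $\lambda$.

In both cases the eigenvectors are Haar distributed. Let $\pi_0$ and $\pi_1$ be the respective joint densities of the node matrices $(G_{z_1},\dots,G_{z_N})$, averaged over the multiplicities.

**Lemma 5.5.** *There are an absolute constant $c_1>0$ and a function $0\le\widetilde\pi\le\pi_0$ of total mass at least $3/4$ such that*

$$\pi_1\big((M_j-\alpha_jI-E_j)_j\big)\ge c_1\,\widetilde\pi(M)$$

*for all $M=(M_1,\dots,M_N)$ and all $\alpha_j,E_j$ satisfying (5.4).*

**Proof of Lemma 5.5:** The $t\times t$ Wishart density with $d$ degrees of freedom is

$$w_d(G)=\frac{(\det G)^{(d-t-1)/2}e^{-\operatorname{tr}G/2}}{2^{dt/2}\,\pi^{t(t-1)/4}\prod_{i=1}^t\Gamma\left(\frac{d-i+1}2\right)}.$$

Stirling's formula gives $\log w_d(dI)=\kappa_t-\frac{t(t+1)}4\log d+O(t^3/d)$, where $\kappa_t$ depends only on $t$.

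Let $d\ge N^{16}$ and $\|X\|_F\le4N^{3/2}\sqrt d$. Expanding $\log\det(I+X/d)$ gives

$$\log w_d(dI+X)=\kappa_t-\frac{t(t+1)}4\log d-\frac{\|X\|_F^2}{4d}+O(1/N), \tag{5.7}$$

because the omitted terms are $O(\|X\|_F^3/d^2+t^{3/2}\|X\|_F/d+t^3/d)$.

Call a pair $(d,M)$ drawn under $\mathbb P_0$ *typical* if both of the following hold.

- Each $d_j$ with $j<N$ is at distance at least $D/N^4+1$ from the ends of its range.
- Each $X_j=M_j-d_jI$ satisfies $\|X_j\|_F^2\le8N^3d_j$.

The first condition fails with probability at most $2N^{-3}+4N/D<1/8$. Given $d_j$, the mean of $\|X_j\|_F^2$ is $d_jt(t+1)$. So the second condition fails with probability at most $1/8$, by Markov's inequality. Let $\widetilde\pi$ be the contribution of the typical pairs to $\pi_0$.

For $j<N$, let $a_j$ be an integer nearest to $\alpha_j$, and put $a_N=1-\sum_{j<N}a_j$. Then $|a_j-\alpha_j|\le N$ for all $j$. The map $d\mapsto d'=d-a$ sends typical multiplicity vectors injectively to multiplicity vectors of $\mathbb P_1$ having the same probability. Also,

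$$M_j-\alpha_jI-E_j=d_j'I+X_j',\qquad\|X_j'-X_j\|_F\le2\sqrt D\,N^{-5/2},\qquad|d_j'/d_j-1|\le2N^{-4}.$$

For a typical pair, (5.7) applies to both $(d_j,X_j)$ and $(d_j',X_j')$. The logarithmic terms differ by $O(N^{-2})$. The quadratic terms differ by $O(N^{3/2}N^{-5/2}+N^3N^{-4})=O(1/N)$. The two products of $N$ Wishart densities thus agree within an absolute constant factor. Summing over $d$ proves the lemma. **Q.E.D.**

**Proof of Theorem 1.2:** Theorems 2.1 and 4.1 give the upper bound and (1.3). We prove the lower bound in (1.2) for an arbitrary test with error $\Delta$.

First suppose that $D\ge3000N^{16}$. Replace the test by the polynomial procedure of Lemma 5.1, and fix its random choices. By interpolation, the form that it sees is $\sum_jf(z_j)^TM_jg(z_j)$, where

$$M_j=G_{z_j}\ \text{ under }\mathbb P_0,\qquad M_j=G_{z_j}+L_j(\lambda)\xi\xi^T\ \text{ under }\mathbb P_1.$$

The procedure therefore makes adaptive linear measurements of $M$. We define it arbitrarily on answers that cannot occur. Under $\mathbb P_1$, the density of $M$ is

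$$\psi(M)=\mathbb E_\xi\,\pi_1\big((M_j-L_j(\lambda)\xi\xi^T)_j\big).$$

Consider any fiber $F$. The space $W$ is constant on $F$. The directions parallel to $F$ are exactly the tuples whose form vanishes on $W$.

If $\xi$ lies in the event of Lemma 5.4 for this $W$, then (5.5) says that $(L_j(\lambda)\xi\xi^T-\alpha_jI-E_j)_j$ is parallel to $F$. Translation invariance on $F$ and Lemma 5.5 give

$$\int_F\pi_1\big((M_j-L_j(\lambda)\xi\xi^T)_j\big)=\int_F\pi_1\big((M_j-\alpha_jI-E_j)_j\big)\ge c_1\int_F\widetilde\pi.$$

Averaging over $\xi$, we obtain $\int_F\psi\ge(c_1\eta/18)\int_F\widetilde\pi$ on every fiber. By Lemma 3.1, the event $E$ that the test answers $\mathcal A_0$ satisfies

$$\mathbb P_1(E)\ge\frac{c_1\eta}{18}\left(\mathbb P_0(E)-\frac14\right).$$

Averaging over the random choices gives $\Delta\ge(c_1\eta/18)(3/4-\Delta)$. Hence $\Delta\ge\min\{1/2,c_1\eta/72\}$. Since $h^2$ is at least a constant times $\sqrt n/t^9$, letting $\lambda\downarrow K$ proves the bound.

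Now suppose that $D<3000N^{16}$, so that $\sqrt n=O(t^9)$. If $t\le n/2$, Theorem 4.1 gives $\Delta\ge1/(16T_t(K))$, which suffices. If $t>n/2$, it gives $\Delta\ge1/(4n^2T_t(K))$. This also suffices, because then $\sqrt n/t^9=O(n^{-2})$. **Q.E.D.**

## 6. Rank-revealing Approximations

Gu's definition of a rank-revealing approximation [9, Section 6] requires relative accuracy in all $k$ leading singular values. We consider that requirement for approximations of the form $QQ^TA$. Let $t_k$ be the least number of products with which an algorithm can find an $m\times k$ orthonormal $Q$ satisfying

$$\sigma_j(Q^TA)\ge\sigma_j/K,\qquad j=1,\dots,k, \tag{6.1}$$

with exception probability at most $\Delta$ for every $A$.

**Theorem 6.1.** *Fix $k\ge2$ and $K>1$. Let $n\to\infty$ with $\Delta\le1/4$ and $\log(1/\Delta)=o(n)$. Put $a=\frac k2\log n$ and $b=\log(1/\Delta)$. Then*

$$(1-o(1))\max\{a,b\}\le t_k\log\rho\le(1+o(1))\left(\sqrt a+\sqrt b\right)^2.$$

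**Remark 6.1.** The two sides agree to leading order when either $a$ or $b$ dominates. Otherwise they differ by a factor of at most $4+o(1)$. The upper bound uses the oversampling $p=\lfloor k\sqrt{b/a}\rfloor$.

**Proof of Theorem 6.1:** Run Algorithm 2.1 with this $p$ and

$$q=\left\lceil\frac{\log(2ek\sqrt n)+\log(2/\Delta)/(p+1)}{\log\rho}\right\rceil.$$

By Theorem 2.1, the exception probability is at most $\Delta$. The cost satisfies

$$q\ell\log\rho\le a+b+\frac{pa}k+\frac{(k-1)b}{p+1}+O(\ell)\le\left(\sqrt a+\sqrt b\right)^2+o(a+b).$$

For the lower bound, let an algorithm achieve (6.1), and append $k$ products to compute $Q^TA$. Write $t$ for the new total. Applied to $\operatorname{diag}(2KI_{k-1},A')$, the algorithm gives a test for $A'$ of order $n-k+1$: compare the $k$th computed singular value with $1$. By Theorem 4.1, either $t>(n-k+1)/2$ or $t\log\rho\ge b-\log8$. This settles the case $b\ge a$.

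It remains to exclude $t\log\rho\le(1-\delta)a$ for fixed $\delta\in(0,1)$. By adding products, we may assume that $t=\lfloor(1-\delta)a/\log\rho\rfloor$. Use the notation of Section 5, with a fixed $\lambda>K$ close enough to $K$ that $T^{2/k}\le n^{1-\delta/2}$.

Give $\lambda$ multiplicity $k$, distribute the other $n-k$ eigenvalues as evenly as possible over the nodes, and apply Lemma 5.1. By Markov's inequality, with probability tending to one,

$$G_{z_j}\succeq\frac n{4N}I\ \text{ for all }j,\qquad\|G_\lambda\|_2\le N^2.$$

The columns of $Q$ are among the queries. Hence $\operatorname{range}(O^TQ)$ is the image of a $k$-dimensional subspace of $W$. By Lemma 5.2, this subspace contains $f\ne0$ with $\|f(\lambda)\|^2\le N\mu_k^2\|f\|_0^2\le NT^{2/k}\|f\|_0^2$. By (5.2), $\|\widehat f\|^2\ge(n/4)\|f\|_0^2$, and therefore

$$\sigma_k(Q^TA)^2\le\frac{\|\Lambda\widehat f\|^2}{\|\widehat f\|^2}\le1-N^{-2}+4\lambda^2N^3n^{-\delta/2}<1$$

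for large $n$. Since $\sigma_k=\lambda>K$, condition (6.1) fails with probability tending to one. **Q.E.D.**

## 7. Condition Number Estimation

A condition estimator typically estimates $\|A^{-1}\|_2$ by solving linear systems. Our lower bounds apply to this task, and also to positive definite matrices.

**Corollary 7.1.** *Let $1\le t<n$. The bounds (1.2) and (1.3) hold for the optimal exception probability in each of the following problems.*

1. *Estimate $\|A^{-1}\|_2$ in the sense of (1.1), where the nonsingular $n\times n$ matrix $A$ is accessed only through $t$ solves with $A$ or $A^T$.*
2. *Given $0<\varepsilon<1$ and $t$ products with a positive definite $n\times n$ matrix $B$, return $\gamma\in[(1-\varepsilon)\lambda_{\max}(B),\lambda_{\max}(B)]$. Here*

$$K=\frac{1+\varepsilon}{1-\varepsilon},\qquad\rho=\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}.$$

**Remark 7.1.** The Lanczos bound of [11] has the form $O(\sqrt n\,e^{-2t\sqrt\varepsilon})$. Since $\log\rho=2\sqrt\varepsilon+O(\varepsilon^{3/2})$ in the second problem, no adaptive algorithm can replace the constant $2$ by a larger one.

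**Proof of Corollary 7.1:** The first problem is norm estimation restricted to nonsingular matrices. Let $K'>K$ and $A'\in\mathcal A_0\cup\mathcal A_1(K')$. Draw $\theta$ uniformly from a sufficiently small interval $(0,\theta_0)$. Then $(1-\theta)A'+\theta I$ is almost surely nonsingular and lies in the corresponding class $\mathcal A_0$ or $\mathcal A_1(K)$. The lower bounds for tests apply with $K'$, and we let $K'\downarrow K$. The upper bound is unchanged.

For the second problem, apply the estimator to $B=I+A'$ with $A'\in\mathcal A_0\cup\mathcal A_1(K)$, and compare $\gamma$ with $2$. This is a test, so the lower bounds follow.

For the upper bound, run Algorithm 2.1 on $B^{1/2}$ with one start vector $\omega$ and $q=2t$, and square its output. The result depends only on $\omega^TB^i\omega$ for $i\le2t$. These numbers are available from $t$ products with $B$. Theorem 2.1 applies, with $T_{2t}((1-\varepsilon)^{-1/2})=T_t(K)$. **Q.E.D.**

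## 8. Conclusions and Future Work

For algorithms based on matrix-vector products, the exception probability in Gu's analysis is unavoidable whenever fewer than $n$ products are used. Its optimal value decays at the Chebyshev rate and carries the factor $\sqrt n$, up to a polynomial in $t$.

Three questions remain.

- We have not optimized the factor $t^9$ in (1.2). It matters when $t$ is a power of $n$ and $\Delta$ is moderate, and it may be removable for $t\le n/2$.
- Theorem 6.1 leaves the leading constant open when $\log(1/\Delta)$ is comparable to $k\log n$.
- Our bounds do not cover estimators that inspect the entries of a matrix or of its factors.
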